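# The Solver Is the Network in Implicit Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Equilibrium Networks (DEQs) rest on a separation of roles: the layer defines the predictor, and the solver only evaluates it. In practice they are trained and tested with a fixed number $N$ of Anderson or Broyden iterations. We show that the separation can then fail completely. Take a single affine, contractive layer, whose equilibrium is a linear model. On such a layer, $N$ iterations of Anderson acceleration with any fixed window can simulate every square-activation network with $\Omega(N)$ neurons, of any depth. The model is a universal approximator, and its VC dimension in fixed input dimension is $\Theta(N^3)$. Deciding whether a given change in the number of iterations improves a prediction is PSPACE-hard. Universality also holds for Broyden's method and for full-memory Anderson acceleration. Finally, from almost every initialization, implicit gradient training with a small rate on the layer fits arbitrary labels through the solver, and the fit is lost when the solver is run to convergence.

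## 1 Introduction

A DEQ (Bai et al., 2019) predicts from the fixed point $z^\star(x)$ of a layer $g(\cdot,x)$. Since $z^\star$ does not depend on how it is found, capacity is usually attributed to the layer, and only cost and accuracy to the solver (Bai, 2022). Training by the implicit function theorem (IFT) follows the same principle and never differentiates through the solver.

Ramzi et al. (2023) observed that the object actually trained is the $N$-th iterate $z_N(x)$. They found that more iterations at test time do not help trained DEQs, and called this **Inner Iterations Overfitting (I2O)**. They proved it for the training loss of overparametrized affine inner problems solved with a fixed step size. They also pointed out two limits of this explanation: practical DEQs use other solvers, and overparametrization asks for a very large number of parameters.

These two limits are related. With a fixed step size, a layer that is affine in $(z,x)$ gives an affine predictor at every iteration. The solvers used in practice choose their steps from the residuals, which depend on the input. This leads to the following question.

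> **Question.** How much of the capacity of an implicit model can come from its solver?

We remove every nonlinearity from the layer and show that the solver alone can supply the capacity of a deep network. To our knowledge, earlier universality results for implicit and looped models all use a nonlinear layer, and the nonlinearity of Krylov solvers has been studied through its effect on convergence (Appendix E). We prove the following.

- **The solver simulates deep networks.** Anderson acceleration with window $m$ evaluates one neuron every $2m+2$ iterations (Theorem 1). This gives universality, I2O for the test risk, and matching bounds on capacity (Corollaries 2–4).
- **The benefit of more iterations is intractable to predict.** On an affine contraction of polynomial size, the solver runs any polynomial-space computation (Theorem 5).
- **Other solvers and standard training are affected.** Full-memory Anderson acceleration and Broyden's method are also universal, the former with weights of polynomial size (Theorems 6 and 7). IFT training uses the capacity of the solver (Theorem 8).

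## 2 Background on DEQs and their solvers

**Affine DEQs.** Inputs lie in $X=[-1,1]^p$, and $\bar x=(1,x)$. An affine DEQ of width $d$ consists of a layer and a readout,
$$g(z,x)=Wz+U\bar x,\qquad \|W\|<1,\qquad v\in\mathbb R^d,$$
where $\|W\|$ is the spectral norm. Solvers start from $z_0=0$ and run in exact arithmetic. We write $r_k=g(z_k,x)-z_k$ for the residual and $f_k(x)=v^\top z_k(x)$ for the prediction. The equilibrium prediction $f_\infty(x)=v^\top(I-W)^{-1}U\bar x$ is affine.

Since $(I-W)z_k=r_0-r_k$, choosing $v$ amounts to choosing the linear form $\psi=-v^\top(I-W)^{-1}$, and
$$f_k=\psi(r_k)-\psi(r_0),\qquad f_\infty=-\psi(r_0).\tag{1}$$

**Anderson acceleration.** With window $m\ge1$ and $m_k=\min(m,k)$, the method AA($m$) (Anderson, 1965) sets
$$z_{k+1}=\sum_{i=0}^{m_k}\alpha_i\,g(z_{k-i},x),\qquad \alpha\in\arg\min_{\sum_i\alpha_i=1}\Big\|\sum_{i=0}^{m_k}\alpha_ir_{k-i}\Big\|.$$
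For an affine layer,
$$r_{k+1}=W\sum_i\alpha_ir_{k-i}.\tag{2}$$
The minimizing combination is unique even if $\alpha$ is not, so the iterates are well defined. Also $\|r_{k+1}\|\le\|W\|\,\|r_k\|$, so they converge. AA($\infty$) denotes the full-memory method.

**Broyden's method.** Starting from $B_0=I$, this method (Broyden, 1965) sets $s_k=B_k^{-1}r_k$, $z_{k+1}=z_k+s_k$ and
$$B_{k+1}=B_k+\frac{(r_k-r_{k+1}-B_ks_k)s_k^\top}{\|s_k\|^2}.$$

## 3 Theory of affine DEQs with Anderson acceleration

We begin with the idea. By (2), each residual is a polynomial in $W$ applied to $r_0$, and the solver sees only the inner products between the vectors $W^kr_0$. When $W$ is a shift, these inner products can be chosen almost freely, and they act as a program. The coefficients of the polynomial act as memory. Two suitably timed corrections of the solver cancel to first order and leave their product in this memory.

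### Main result and corollaries

Throughout this section the solver is AA($m$) with $1\le m<\infty$.

**Definition (Square network).** A square network with $s$ neurons computes $h_l=\lambda_l(x,h_1,\dots,h_{l-1})^2$ for $l=1,\dots,s$ and outputs $F(x)=\lambda_{s+1}(x,h_1,\dots,h_s)$. The $\lambda_l$ are arbitrary affine functions.

Depth and skip connections are unrestricted. Since $4ab=(a+b)^2-(a-b)^2$, an arithmetic circuit with $s$ multiplications is a square network with $2s$ neurons.

> **Theorem 1 (The solver simulates deep networks).** Let $F$ be a square network with $s$ neurons, $F_\infty$ an affine function, and $\rho,\varepsilon\in(0,1)$. For every $N\ge(2m+2)s+m$ there is an affine DEQ of width $(p+1)(N+1)$, with $\|W\|\le\rho$ and $f_\infty=F_\infty$, such that
> $$\sup_X|f_N-F|\le\varepsilon\qquad\text{and}\qquad\sup_X|f_M-F_\infty|\le\varepsilon\quad\text{for all }M>N.$$

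The proof is in Appendix A. The layer can contract as fast as we like. The network is present at iteration $N$, and one more iteration erases it.

**Corollary 2 (Universality).** Every continuous function on $X$ is within $\varepsilon$ of some $f_N$, for all large $N$. For a ReLU network with $n$ neurons, $N=O(mn\log(C/\varepsilon))$ suffices, where $C$ depends only on the network.

*Proof.* Polynomials are square networks, which gives the first claim. For $a\in[-1,1]$, iterate $y\leftarrow y(3-y^2)/2$ from $y=a$. Then $|y|\le1$ throughout, and $|y|$ grows by a factor of at least $11/8$ until it reaches $1/2$. After that, $1-|y|$ is multiplied by at most $5/8$ at each step. So $a(1+y)/2$ is within $\delta$ of $\max(a,0)$ after $O(\log(1/\delta))$ steps. Rescale, replace each ReLU by this circuit with $\delta=\varepsilon/C$, and apply Theorem 1. ∎

Let $\mathcal R(f)=\mathbb E(f(x)-y)^2$ for a distribution on $X\times\mathbb R$ with $\mathbb Ey^2<\infty$. Let $\mathcal R^\star$ be the Bayes risk and $\mathcal R_{\rm aff}$ the least risk of an affine function.

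**Corollary 3 (I2O for the test risk).** Fix $\varepsilon>0$. For all large $N$, every affine DEQ that minimizes $\mathcal R(f_N)$ to within $\varepsilon$, over all widths, satisfies
$$\mathcal R(f_N)\le\mathcal R^\star+2\varepsilon\qquad\text{and}\qquad\lim_{M\to\infty}\mathcal R(f_M)\ge\mathcal R_{\rm aff}.$$

*Proof.* Continuous functions are dense in $L^2$, so Corollary 2 gives the first bound. The second holds because $f_M\to f_\infty$ uniformly. ∎

Thus no other number of iterations gains more than $2\varepsilon$, and solving the inner problem exactly loses the whole advantage over linear regression.

**Corollary 4 (Capacity of $N$ iterations).** Fix $p\ge1$ and $m$, and allow any width.

1. The classifiers $\mathbf 1\{f_N>0\}$ have VC dimension $\Theta(N^3)$.
2. Given $n$ distinct inputs, the least $N$ for which all real labels can be fitted to arbitrary accuracy is $\Theta(\sqrt n)$.

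The proof is in Appendix A.4. With a fixed step size, or at equilibrium, the VC dimension is $p+1$. The number of iterations is therefore itself a source of overparametrization.

### Predicting the effect of more iterations

In Theorem 1 the width grows with $N$ and the weights are not controlled. The next result reuses one layer for exponentially many iterations, with weights of polynomial bit length. It concerns a single example, so $p=0$ and $U$ is a vector.

**Theorem 5 (Hardness).** Fix $m\ge1$. Given rational $W,U,v$ with $\|W\|\le1/2$, and integers $N<M$ in binary such that $f_N<0$, it is PSPACE-hard to decide whether $f_M>0$.

The proof is in Appendix B. For an example with label $+1$, this is the question of Ramzi et al. (2023): does moving from $N$ to $M$ iterations reduce the error? It is hard even though the equilibrium is found by one linear solve.

## 4 Full-memory solvers

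Under AA($m$), $\|W\|\le\rho$ implies
$$|f_N-f_\infty|\le\|v\|\,\|U\bar x\|\,\frac{\rho^N}{1-\rho}.$$
At a fixed contraction factor, exponentially large weights are thus unavoidable in Theorem 1. They are not needed for the phenomenon itself.

**Theorem 6 (Full-memory Anderson acceleration).** Let $F(x)=\sum_{j=1}^n\gamma_j/(1+\lambda_j(x)^2)$ with affine $\lambda_j$, and let $\varepsilon\in(0,1)$. There is an affine DEQ of width $2n+1$ such that, under AA($\infty$),
$$\sup_X|f_{n+1}-F|\le\varepsilon,\qquad f_M=0\quad\text{for all }M\ge n+2.$$
The matrix $W$ is diagonal, depends only on $n$, and has entries in $[0,1-cn^{-2}]$ for an absolute constant $c>0$. The entries of $U$ and $v$ are bounded by a polynomial in $n$, $1/\varepsilon$ and the largest absolute weight of $F$.

These two-layer networks are dense in $C(X)$ (Leshno et al., 1993). Here the layer is a gradient step on a strongly convex quadratic, and each iteration pays for one neuron.

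**Theorem 7 (Broyden's method).** For every continuous $F$ on $X$ and $\rho,\varepsilon\in(0,1)$, there are $N$ and an affine DEQ with $\|W\|\le\rho$ and $f_\infty=0$ such that $\sup_X|f_N-F|\le\varepsilon$ under Broyden's method. For a polynomial with $k$ monomials of degree at most $q$, $N=O(k^2(q+1)^2)$ suffices.

Both proofs are in Appendix C.

## 5 Networks obtained with IFT gradient descent

The layers above are designed by hand, and the implicit gradient ignores the solver. One might expect training never to use this capacity.

Take distinct inputs $x_1,\dots,x_n$ and arbitrary labels $y_i$. Set $Z_i=z_N(x_i)$ and $\delta_i=v^\top Z_i-y_i$. The IFT gradient flow for the squared loss, with relative learning rate $\gamma$ on the layer, is
$$\dot v=-\sum_i\delta_iZ_i,\qquad(\dot W,\dot U)=-\gamma\sum_i\delta_i\,(I-W)^{-\top}v\,(Z_i^\top,\bar x_i^\top).\tag{3}$$

**Theorem 8 (IFT training fits through the solver).** Use AA($m$) with $m<\infty$, $N\ge(4m+4)n+m$ and $d\ge(p+1)(N+1)$. For Lebesgue-almost every initial $(W,U)$ with $\|W\|<1$, and every initial $v$, there is $\gamma_0>0$ with the following property. For $0\le\gamma\le\gamma_0$, the flow (3) converges exponentially to an affine DEQ with $f_N(x_i)=y_i$ for all $i$.

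The proof is in Appendix D. The trained model has zero loss at $N$ iterations. As the number of iterations grows, its loss tends to a value at least that of the best affine fit. So I2O holds on the training loss, and convergence is strictly harmful unless the labels are affine in the inputs.

## 6 Conclusion

With a fixed iteration budget, the solver belongs to the architecture. On a linear model, Anderson acceleration provides the expressivity of deep networks and the power of general computation. Contraction and uniqueness of the equilibrium do not prevent this.

Theorems 1, 5 and 7 need high precision, and Theorem 8 does not bound the conditioning of training. We do not claim that existing pretrained DEQs rely on this mechanism. Two questions remain open: whether deep simulation is possible with weights of polynomial magnitude when $\|W\|$ is close to 1, and whether Broyden's method simulates general circuits efficiently.

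## A Proof of main result and corollary

### A.1 A machine on polynomials

Write $[w^j]P$ for the coefficient of $w^j$ in $P$. A *program* is a sequence of linear forms
$$\varphi_k(P;x)=\sum_{j=0}^{n_k}\varphi_{kj}(\bar x)\,[w^j]P,\qquad k\ge m,\quad 0\le n_k\le k-m,$$
where each $\varphi_{kj}$ is linear on $\mathbb R^{p+1}$. All other $\varphi_{kj}$ are zero. The *machine* starts from $P_0=\dots=P_m=1$ and $c_0=\dots=c_m=0$, and follows
$$c_{k+1}=\varphi_k(P_{k-m};x),\qquad P_{k+1}=P_k+(c_{k+1}-c_k)\,w^mP_{k-m}.\tag{4}$$
By induction, $\deg P_k\le k$ and $P_k\equiv1+c_kw^m \pmod{w^{m+1}}$.

The machine *rests at $Q$* at time $k$ if $P_{k-m}=\dots=P_k=Q$ and $c_k=0$. An *idle* step, one with $\varphi_k=0$ and $n_k=0$, preserves rest.

**Lemma A.1 (Multiplication).** Suppose the machine rests at $Q$ at time $k$, and the steps $k,\dots,k+2m+1$ are idle except for $k$ and $k+m$. Let $c=\varphi_k(Q;x)$ and $c'=\varphi_{k+m}(Q;x)$. Then at time $k+2m+2$ it rests at $Q\,(1-cc'w^{2m})$.

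*Proof.* For $k\le j\le k+m$ we have $P_{j-m}=Q$, so (4) telescopes to $P_{j+1}=Q(1+c_{j+1}w^m)$. In particular $P_{k+1}=Q(1+cw^m)$ and $P_{k+m+1}=Q(1+c'w^m)$. The next step is idle, so
$$P_{k+m+2}=Q(1+c'w^m)-c'w^mQ(1+cw^m)=Q(1-cc'w^{2m}).$$
The remaining $m$ steps change nothing. ∎

### A.2 Anderson acceleration runs the machine

Fix a program and a horizon $N$. For small $\tau>0$ let $\omega_k=\tau^{-e_k}$, where $e_k=2k$ for $k<m$ and
$$e_k-e_{k-1}=2+e_{k-m}-e_{k-m-n_k}\qquad(k\ge m).\tag{5}$$
On $V=\big(\mathbb R[t]/(t^{N+1})\big)\otimes\mathbb R^{p+1}$, define a symmetric bilinear form by
$$\langle t^k\otimes\xi,\,t^k\otimes\xi'\rangle=\omega_k^2\,\xi^\top\mathrm{diag}(1,\tau I_p)\,\xi',$$
$$\langle t^k\otimes\xi,\,t^{k-m-j}\otimes\xi'\rangle=-\omega_{k-m}^2\,\varphi_{kj}(\xi)\,\xi'_0\qquad(0\le j\le n_k).$$
Here $\xi'_0$ is the first coordinate, and all other pairs of degrees are orthogonal.

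By (5), $\omega_{k-m}^2/(\omega_k\omega_{k-m-j})\le\tau^2$ for $j\le n_k$. After the diagonal is normalized to 1, the off-diagonal entries are therefore $O(\tau^{3/2})$. So the form is positive definite for small $\tau$, and we identify $V$ isometrically with $\mathbb R^d$, $d=(p+1)(N+1)$.

Let $S$ be multiplication by $t$. The layer is
$$W=\sigma S,\qquad U\bar x=1\otimes\bar x,\qquad 0<\sigma\le\tau^{2e_N+1}.$$
For fixed $x$, all residuals are polynomials in $t$ tensored with $\bar x$. Dropping this factor, the nonzero inner products are
$$\langle t^k,t^k\rangle=\omega_k^2(1+\tau\|x\|^2),\qquad\langle t^k,t^{k-m-j}\rangle=-\omega_{k-m}^2\varphi_{kj}(\bar x).\tag{6}$$

**Lemma A.2.** For small $\tau$ and $k\le N$, we have $r_k=\sigma^k\kappa_k\hat r_k$ with $\hat r_k=t^k\tilde P_k(1/t)$ and $\tilde P_k(0)=1$. As $\tau\to0$, $\kappa_k\to1$ and $\tilde P_k\to P_k$, uniformly in $x\in X$ and in $\sigma$.

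*Proof.* The case $k=0$ is clear. Assume the claim up to $k<N$, and put $\beta_i=\sigma^i\kappa_k/\kappa_{k-i}$. Consider the linear system in $d_1,\dots,d_{m_k}$
$$\Big\langle\hat r_k+\sum_jd_j\hat r_{k-j},\ \hat r_{k-i}-\beta_i\hat r_k\Big\rangle=0,\qquad 1\le i\le m_k.\tag{7}$$
Given a bounded solution, set $\alpha_0=(1+\sum_j\beta_jd_j)^{-1}$ and $\alpha_j=\alpha_0\beta_jd_j$. These sum to 1, and
$$\sum_j\alpha_jr_{k-j}=\alpha_0\sigma^k\kappa_k\Big(\hat r_k+\sum_jd_j\hat r_{k-j}\Big).$$
By (7), this vector is orthogonal to every $r_{k-i}-r_k$, so it is the Anderson minimizer. By (2),
$$\kappa_{k+1}=\alpha_0\kappa_k,\qquad\tilde P_{k+1}=\tilde P_k+\sum_jd_jw^j\tilde P_{k-j}.\tag{8}$$

It remains to solve (7). For $0\le a\le k$ and $i\le b\le k$, we claim
$$\frac{\langle t^{k-a},t^{k-b}\rangle}{\omega_{k-i}^2}=\mathbf 1_{\{a=b=i\}}-\mathbf 1_{\{a=0,\ i=m\}}\,\varphi_{k,b-m}(\bar x)+O(\tau).\tag{9}$$
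Indeed, consecutive weights $\omega$ differ by a factor of at least $\tau^{-2}$. A diagonal entry therefore survives only if $a=b=i$. An off-diagonal entry is $O(\omega_{k-\min(a,b)-m}^2)$, so it survives only if $\min(a,b)+m\le i$. This forces $a=0$ and $i=m$.

Divide equation $i$ of (7) by $\omega_{k-i}^2$. The term containing $\beta_i$ has coefficients $O(\sigma\omega_N^2)=O(\tau)$. By (9), the system becomes
$$[w^i]\tilde P_{k+1}=\mathbf 1_{\{i=m\}}\,\varphi_k(\tilde P_{k-m};x)+\mathrm{err}_i,\tag{10}$$
where $\mathrm{err}_i$ is affine in $(d_j)$ with coefficients $O(\tau)$.

By (8), the left side is a unit lower triangular affine function of $(d_j)$. So for small $\tau$ the solution is unique, and it converges to the solution of the limiting system. That solution is $d_i=0$ for $i<m$ and, when $k\ge m$, $d_m=c_{k+1}-c_k$. Hence (8) converges to (4), and $\alpha_0\to1$. All bounds are uniform on $X$. ∎

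### A.3 Proof of Theorem 1

**Storing neurons in roots.** Put $u=w^{2m}$ and fix a small $\eta>0$. We program the machine so that at time $m+(2m+2)l$ it rests at
$$Q_l(u)=\prod_{j=1}^l\big(1-(j^2-\eta^2\hat h_j)u\big),$$
where $\hat h_j(x)\to h_j(x)$ uniformly as $\eta\to0$. This holds for $l=0$. If it holds for $l$, then for $j\le l$,
$$Q_l(j^{-2})=\eta^2\hat h_j\,j^{-2}\prod_{i\le l,\ i\ne j}\big(1-i^2/j^2+O(\eta^2)\big).$$
So a fixed multiple of $Q_l(j^{-2})$, which is a linear form in $Q_l$, equals $h_j+o(1)$. Affine functions of $x$ are available because $[w^0]Q_l=1$. Hence there is a form $\hat\lambda(\cdot\,;x)$, involving only degrees up to $2ml$ in $w$, with
$$\hat\lambda(Q_l;x)=\lambda_{l+1}(x,h_1,\dots,h_l)+o(1).$$
Apply Lemma A.1 with $c=l+1+\eta\hat\lambda$ and $c'=l+1-\eta\hat\lambda$. This produces $Q_{l+1}$ with $\hat h_{l+1}=\hat\lambda^2$. After $s$ neurons, stay idle until time $N$.

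In the same way, for small $\eta$ there is a form $\varphi(P;x)=\sum_{j\le2ms}\varphi_j(\bar x)[w^j]P$ such that $\varphi(P_N;x)$ is within $\varepsilon/2$ of $F-F_\infty$ on $X$. Fix this $\eta$.

**Readout.** Take the layer of Section A.2. Define
$$\psi(t^{N-j}\otimes\xi)=\sigma^{-N}\varphi_j(\xi)\quad(j\le2ms),\qquad\psi(1\otimes\bar x)=-F_\infty(x),$$
and $\psi=0$ in the other degrees. These rules do not overlap, because $N>2ms$. For $k\ge1$, $r_k$ lies in the range of $S$ and has no component of degree 0. By (1), $f_\infty=F_\infty$ and
$$f_N=F_\infty+\kappa_N\,\varphi(\tilde P_N;x).$$
By Lemma A.2 we can fix $\tau$ so that $\sup_X|f_N-F|\le\varepsilon$ for every admissible $\sigma$.

Finally, take $\sigma$ with $\sigma\|S\|\le\rho$. For $M>N$,
$$|f_M-F_\infty|=|\psi(r_M)|\le C\sigma^{-N}(\sigma\|S\|)^{N+1},$$
where $C$ and $\|S\|$ do not depend on $\sigma$. This is at most $\varepsilon$ for small $\sigma$. ∎

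### A.4 Proof of Corollary 4

**Upper bounds on capacity.** The function $f_N$ depends on the model only through the matrices $(W^iU)^\top W^jU$ and the vectors $\psi W^iU$, for $i,j\le N$. Treat their entries as $P=O(p^2N^2)$ parameters.

Fix $x$ and write $r_k=q_k(W)r_0$. At each step, select a maximal subset of the differences $r_{k-i}-r_k$ with nonzero Gram determinant, and apply Cramer's rule. There are at most $2^{mN}$ sequences of selections. Along each, the coefficients of the $q_k$ are rational functions of the parameters. Over a common denominator, their degree is multiplied by $O(m)$ at each step. So $\mathbf 1\{f_N(x)>0\}$ is a Boolean function of the signs of $2^{O(mN)}$ polynomials of degree $O(m)^N$.

Goldberg and Jerrum (1995) show that a class described by $K$ polynomial sign conditions of degree $\Delta$ in $P$ parameters has VC dimension $O(P\log(K\Delta))$. This gives $O(mp^2N^3)$.

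Moreover, the attainable vectors $(f_N(x_i))_{i\le n}$ lie in a semialgebraic set of dimension at most $P$. They can be dense in $\mathbb R^n$ only if $P\ge n$.

**Lower bounds on capacity.** A univariate polynomial of degree less than $k^2$ costs at most $2k$ multiplications: compute the first $k$ powers, then use Horner's rule in the $k$-th power (Paterson and Stockmeyer, 1973). Project the $n$ inputs injectively onto a line and interpolate the labels. Theorem 1 then gives part 2.

For part 1, use only the first input coordinate. Take distinct $\xi_1,\dots,\xi_k\in(-1,1)$ with Lagrange polynomials $L_i$, and let $\zeta(x)=\prod_i(x-\xi_i)$. Choose $k^2$ distinct small numbers $\zeta_j$. Let $x_{ij}$ be the solution of $\zeta(x)=\zeta_j$ near $\xi_i$. If the $\zeta_j$ are small enough, these $k^3$ points are distinct and
$$\sum_{i'}\big|L_{i'}(x_{ij})-\mathbf 1_{\{i'=i\}}\big|\le\tfrac13 .$$

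Let $T(a)=a^2-6$. Its inverse branches map $[-3,3]$ into $\pm[\sqrt3,3]$. So for any signs $s_{ij}$ there are $\theta_j$ whose iterates satisfy $T^i(\theta_j)\in s_{ij}[\sqrt3,3]$ for $i=1,\dots,k$. Let $\theta$ be the polynomial of degree less than $k^2$ with $\theta(\zeta_j)=\theta_j$. The function
$$F(x)=\sum_{i=1}^kL_i(x)\,T^i\big(\theta(\zeta(x))\big)$$
costs at most $5k$ multiplications and satisfies $s_{ij}F(x_{ij})\ge\sqrt3-1$. By Theorem 1, $O(mk)$ iterations shatter the $k^3$ points. ∎

## B Proof of Theorem 5

We reduce from the following problem. Given a Boolean circuit $\mathcal C$ with as many outputs as inputs, and $T\ge2$ in binary, decide whether the first bit of $\mathcal C^T(0)$ is 1. This is PSPACE-hard even when the first bit of $\mathcal C(0)$ is 0. To see this, let $\mathcal C$ send $0$ to the initial configuration of a polynomial-space machine and otherwise perform one step, with the first bit recording acceptance.

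Call a positive number *moderate* if its logarithm is bounded by a polynomial in the size of $(\mathcal C,T)$. We choose moderate numbers $K,\ 1/\eta,\ B,\ R,\ 1/\tau,\ 1/\sigma$ in this order.

### B.1 A register program that tolerates noise

Use real registers $h_1,\dots,h_n$, initially zero. An instruction is $h_l\leftarrow h_l+\xi$, where $\xi=\lambda(h)$ or $\xi=\lambda(h)^2$ with $\lambda$ affine. A register is overwritten by first adding $-h_l$.

Write $\mathcal C$ with NAND gates, every output being a gate. Evaluate each gate as $1-\chi(a)\chi(a')$, where $\chi(a)=3a^2-2a^3$, and then copy the outputs to the input registers. This is a loop of $s=O(|\mathcal C|)$ instructions that overwrites every register. The first bit is held in $h_1$.

Suppose each instruction also perturbs every register by at most $\delta_1$. Since $\chi'(0)=\chi'(1)=0$, a gate whose inputs are within $2\delta_0$ of bits has error $O(\delta_0^2+s\delta_1)$ for the rest of the pass. Take a small absolute constant $\delta_0$ and $\delta_1=\delta_0^2/s$. By induction, every pass ends within $\delta_0\le1/4$ of the correct bits, and all registers stay bounded by an absolute constant.

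### B.2 A periodic program for the machine

Let $L=2mn$ and $u=w^{2m}$. Work modulo $w^{L+1}$, with the $\ell^1$ norm on coefficients. The series $q_l=u/(1-l^2u)$, $l\le n$, form a basis of $\mathrm{span}(u,\dots,u^n)$, by the Vandermonde determinant. So every $Q$ with $Q(0)=1$ is uniquely
$$Q=1+\eta^2\sum_lh_l(Q)\,q_l+J(Q),$$
where $J(Q)$ contains the powers of $w$ not divisible by $2m$. The linear forms $h_l(Q)$ are our registers.

We implement $h_l\leftarrow h_l+\xi$ in two stages.

*First stage.* Apply Lemma A.1 with $(c,c')=(l+\eta\lambda,\ l-\eta\lambda)$ if $\xi=\lambda^2$, and with $(c,c')=(1,\ l^2-\eta^2\lambda)$ if $\xi=\lambda$. This multiplies $Q$ by $1-l^2u+\eta^2\xi u$. These two steps have $n_k=L$. All other steps will have $n_k=0$.

*Second stage.* Multiply by
$$\prod_{j=1}^n\Big(1-2l\cos\tfrac{\pi j}{n+1}\,w^m+l^2w^{2m}\Big)=\frac{1-(l^2u)^{n+1}}{1-l^2u}\equiv\frac1{1-l^2u}.$$
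A factor $1+aw^m+bw^{2m}$ takes $2m+2$ steps with prescribed constants $c_k$. Let the increments $c_{k+1}-c_k$ be $1$, $a-1-b$ and $b$ at relative times $0$, $1$ and $m+1$, and zero otherwise. Starting from a window equal to $Q$, recursion (4) ends with a window equal to
$$Q\big(1+(a-b)w^m\big)+bw^mQ(1+w^m)=Q(1+aw^m+bw^{2m}).$$
The cosines sum to zero, so $c_k$ returns to 0 after the $n$ factors. The machine then rests at
$$Q\,(1+\eta^2\xi q_l)\pmod{w^{L+1}}.\tag{11}$$
For bounded registers and small $\eta$, we have $|c_k|\le6n^2$ throughout.

Put $H=4L+2$ and $A=2mH+L+m$. Each pass consists of $A+L+m$ idle steps, the $s$ instructions, and one final idle step. Call its length $D$, and repeat it periodically from time 0.

Each instruction lasts $(n+1)(2m+2)>L+2m$ steps. The increments in (5) are therefore $2L+2$ and $4L+2$ at its two steps with $n_k=L$, and 2 elsewhere. In particular they are periodic and lie in $[2,H]$.

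### B.3 Closing the shift into a ring

Let $V=\mathbb R[t]/(t^D-\omega_D)$, with the inner product (6) on $1,\dots,t^{D-1}$. Since $\omega_{k+D}=\omega_D\omega_k$, and because of the idle prefix, (6) holds for all pairs of degrees at distance at most $A$.

In the basis $t^k/\omega_k$, multiplication by $t$ is a weighted cyclic shift $S$ with weights at most $\tau^{-H}$. The Gram matrix $G$ satisfies $\|G-I\|\le DB\tau^2$, where $B\ge1$ bounds the coefficients of the program and of the register forms.

Take $\tau$ rational and $\sigma=2^{-m-1}\tau^{2mH+1}$. Compute in polynomial time a rational matrix $E$ with $\|E^\top E-G\|\le\sigma$. Set $W=\sigma ESE^{-1}$, and let $U$ be the first column of $E$. For small $\tau$ we have $\|W\|\le1/2$.

We now make Lemma A.2 uniform over $TD$ steps. The $\tilde P_k$ are still the formal polynomials defined by (8). Let
$$R=26mn^2TD,\qquad\|P\|_R=\sum_a\big|[w^a]P\big|R^{-a},\qquad\tau\le1/(BR^A).$$

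For $a+b\le A$, the error in (9) is at most $B\tau^4$. For $a+b>A$, the main terms of (9) vanish, and Cauchy–Schwarz bounds the left side by
$$\omega_{k-a}\omega_{k-b}/\omega_{k-i}^2\le\tau^{2(a+b)-2mH}\le\tau^{a+b}.$$
In both cases the error is at most $\tau R^{-(a+b)}$.

The first inequality of the last display holds for all $a,b$. By the choice of $\sigma$, the bound $\tau R^{-(a+b)}$ therefore also covers the rounding of $G$. It covers the $\beta_i$ terms as well, provided all earlier $\alpha_0$ lie in $[1/2,2]$. Thus in (10),
$$|\mathrm{err}_i|\le3\tau\,\|\tilde P_{k+1}\|_R\,\max_{j\le k}\|\tilde P_j\|_R.\tag{12}$$

Define $c_{k+1}=\varphi_k(\tilde P_{k-m})$. As long as these values are bounded by $6n^2$ and $k\le TD$, the following hold by induction:

- $\|\tilde P_k\|_R\le(1+13mn^2/R)^k\le2$;
- the coefficients of $\tilde P_k$ up to degree $m$ are within $12\tau$ of those of $1+c_kw^m$;
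- $\alpha_0\in[1/2,2]$.

Indeed, by these properties and (12), system (10) has matrix $I+O(\tau)$, with constants depending only on $m$. Its solution is
$$d_i=\mathbf 1_{\{i=m\}}(c_{k+1}-c_k)+O(n^2\tau).\tag{13}$$
Hence $|d_i|\le13n^2$. This gives the first and third properties at time $k+1$, and (12) then gives the second.

### B.4 Correctness

By (8) and (13), the solver follows (4) with errors $O(n^2\tau)$ in the coefficients $d_i$. We argue by induction on the instructions, working again modulo $w^{L+1}$.

Suppose an instruction starts at $Q$, with bounded registers and $\|J(Q)\|\le\eta^2$. There is a moderate $K$, independent of $\eta$, that bounds $|\xi|$, $\|q_l\|$, $\|Q-1\|/\eta^2$ and the norms of the forms $\eta^2h_l$.

The last $m+1$ values of $c_k$ are zero. So the polynomials in the window agree with $Q$ up to a moderate multiple of $\tau$. The instruction and any adjacent idle steps take polynomially many steps. Each is a quadratic map, with a moderate Lipschitz constant near the exact run that does not depend on $\tau$.

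For a sufficiently large moderate $1/\tau$, the solver therefore stays within $\eta^4$ of the exact run started at rest at $Q$. In particular, $|c_k|\le6n^2$ persists. By (11), the instruction ends at $Q'$ with
$$\|Q'-Q-\eta^2\xi q_l\|\le2K^3\eta^4 .$$
Choose $\eta$ with $2K^4\eta^2\le\delta_1/(sT)$. Then each register is perturbed by at most $\delta_1$ per instruction, and $\|J\|$ stays below $\eta^2$ during all $sT$ instructions. Section B.1 closes the induction.

Finally, for $j\le L$, let $\psi(t^{D-1-j})$ be the coefficient of $[w^j]Q$ in the form $h_1(Q)-\frac12[w^0]Q$. Let $\psi$ vanish on the other basis vectors. Then $\psi$ is rational and $\psi(r_0)=0$. For $1\le T'\le T$ and $k=T'D-1$,
$$f_k=\sigma^k\kappa_k\,\omega_D^{T'-1}\big(h_1(\tilde P_k)-\tfrac12+\Delta\big),\qquad\kappa_k>0.$$
Here $\Delta$ collects the terms that wrap around the ring. Since $\omega_D\ge\tau^{-2D}$ and $\|\tilde P_k\|_R\le2$,
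$$|\Delta|\le2B\sum_{i\ge1}\tau^{2iD}R^{L+iD}<\tfrac14 .$$
So $f_k$ is positive if the first bit of $\mathcal C^{T'}(0)$ is 1, and negative otherwise. Take $N=D-1$ and $M=TD-1$. The dimension and all bit lengths are polynomial. ∎

## C Proofs for full-memory solvers

### C.1 Proof of Theorem 6

Let $\theta_j=(2j+1)\pi/(2n+2)$ and
$$\mu_j=\frac{\cos\theta_0-\cos\theta_j}{1+\cos\theta_0},\qquad j=0,\dots,n.$$
Then $\mu_0=0$, and $\mu_j\in[cn^{-2},1-cn^{-2}]$ for $j\ge1$.

Let $L_j$ be the value at 1 of the $j$-th Lagrange polynomial of these nodes. The nodes are the image of the Chebyshev roots under an affine map fixing 1. Hence $|L_j|=\tan(\theta_j/2)/(n+1)$, which lies in $[cn^{-2},2]$.

Let $W$ act as $\mu_j$ on block $j$. Block 0 has dimension 1 and input $L_0\eta$. Block $j\ge1$ has dimension 2 and input $L_j(1,\lambda_j(x))$. Put $\nu_0=\eta^2$ and $\nu_j=1+\lambda_j(x)^2$.

For $k\le n+1$, the affine hull of $r_0,\dots,r_k$ is
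$$\{q(W)r_0:\ \deg q\le k,\ q(1)=1\}.$$
This follows by induction. For $k\le n$ the least norm on this set is positive, because $q$ cannot vanish at $n+1$ nodes. For $k\ge1$ it is at most $\|r_k\|$, which is smaller than the previous minimum. So the minimizer has degree exactly $k$, and by (2), $r_{k+1}$ has degree $k+1$.

At step $n$, write $\xi_j=L_jq(\mu_j)$. The solver minimizes $\sum_j\nu_j\xi_j^2$ subject to $\sum_j\xi_j=1$, so
$$\xi_j=\frac{\nu_j^{-1}}{\sum_i\nu_i^{-1}}.$$
Block $j\ge1$ of $r_{n+1}$ is $\mu_j\xi_j(1,\lambda_j(x))$, and block 0 vanishes.

Let $\psi$ have weight $\gamma_j/(\mu_j\eta^2)$ on the first coordinate of block $j\ge1$, and weight 0 on the second. Choose its weight on block 0 so that the constant $\psi(r_0)$ is zero. By (1),
$$f_{n+1}=\frac{F}{1+\eta^2\sum_{j\ge1}\nu_j^{-1}}.$$
The error is at most $n\eta^2\sum_j|\gamma_j|$. Taking $\eta^2=\varepsilon/(1+n\sum_j|\gamma_j|)$ gives the accuracy and the bounds on the weights.

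At step $n+1$, a polynomial vanishing at all the nodes is admissible. So $r_M=0$ and $f_M=0$ for $M\ge n+2$. ∎

### C.2 Proof of Theorem 7

By density, we may assume $F$ is a polynomial. Giving each monomial its own path, write
$$F(x)=\sum_{0=i_0<i_1<\dots<i_l=J}\ \prod_{a=1}^l\lambda_{i_{a-1}i_a}(\bar x),$$
with linear forms $\lambda_{ij}$ and $1\le J=O(k(q+1))$. Let $K=J+1$ and $N=JK+1$.

Use $V$, $S$, $U$ and $W=\sigma S$ as in Section A.2, with a different inner product. The diagonal blocks are $\mathrm{diag}(1,\tau I_p)$. For $i<j$, set
$$\langle t^{jK}\otimes\xi,\ t^{iK}\otimes\xi'\rangle=-\eta^{j-i}\lambda_{ij}(\xi)\,\xi'_0 .$$
All other blocks vanish. Given $\tau$, this form is positive definite for small $\eta$. For fixed $x$, each monomial has squared norm $\nu=1+\tau\|x\|^2$.

Let $\Pi_i$ be the orthogonal projection onto the line spanned by $s_i$. The Broyden update gives
$$B_k-(I-W)=W(I-\Pi_0)\cdots(I-\Pi_{k-1}),\qquad r_{k+1}=\big(B_k-(I-W)\big)s_k.$$
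In particular $\|B_k-I\|\le2\|W\|$. By induction, as $\sigma\to0$, both $r_k/\sigma^k$ and $s_k/\sigma^k$ converge uniformly on $X$ to monic polynomials $\hat r_k$ of degree $k$, with
$$\hat r_{k+1}=t\,(I-\hat\Pi_0)\cdots(I-\hat\Pi_{k-1})\,\hat r_k.\tag{14}$$
Here $\hat\Pi_i$ projects onto the line spanned by $\hat r_i$.

We claim that for $0\le c<K$, the polynomial $\hat r_{jK+c}$ contains only degrees congruent to $c$ modulo $K$. We also claim that it is a monomial if $c=0$ or $c>j$.

Argue by induction on the index. Distinct congruence classes are orthogonal, so only the projections onto $\hat r_{iK+c}$ with $i<j$ act in (14). If $c\ge j$, these vectors are monomials, orthogonal to all other monomials, and they remove every lower term. The next residual is then a monomial. This applies in particular at $c=K-1$, which completes the induction.

Now apply (14) to $\hat r_{JK}=t^{JK}$. The projections onto $t^{(J-1)K},\dots,t^0$ act in this order. They give $\hat r_N=\sum_ia_it^{iK+1}$, with
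$$a_J=1,\qquad a_i=\nu^{-1}\sum_{j>i}\eta^{j-i}\lambda_{ij}(\bar x)\,a_j.$$
So $\eta^{-J}a_0$ is the path sum defining $F$, with each path of length $l$ weighted by $\nu^{-l}$.

Let $\psi(t\otimes\xi)=\sigma^{-N}\eta^{-J}\xi_0$, and $\psi=0$ in the other degrees. Then $f_\infty=0$. Choosing $\tau$, then $\eta$, then $\sigma$ small makes $f_N$ uniformly close to $F$. ∎

## D Implicit differentiation proof

We prove Theorem 8.

**The features are generically independent.** Call $\theta=(W,U)$ *regular* if, for each training input, the first $N$ least squares problems have unique coefficients $\alpha$, and $Z=(Z_1,\dots,Z_n)$ has rank $n$. These conditions say that finitely many successively defined rational functions of $\theta$ do not vanish. So the regular set is open, and it has full measure if it is nonempty. On it, $Z$ is analytic in $\theta$.

To exhibit a regular point, take a linear form $\lambda(x)$ that separates the inputs. A square network with $2n$ neurons computes its powers up to $n-1$. The $n$ Lagrange polynomials of the inputs are then $n$ different outputs of the same neurons.

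In Section A.3 the layer depends only on the neurons and on $\eta,\tau,\sigma$. Hence one layer has $n$ readouts whose matrix of predictions on the inputs is close to the identity, and $Z$ has rank $n$. The residuals $r_0,\dots,r_N$ have distinct degrees, so the coefficients $\alpha$ are unique. Padding with zeros gives a regular point of any larger width.

**Convergence.** Let $\theta(0)$ be regular with $\|W(0)\|<1$. Choose a closed ball $\mathcal B$ of regular points around it, on which $\|W\|<1$, $Z^\top Z\succeq2\mu I$ and $\|Z\|\le K$, for some $\mu,K>0$.

Consider the flow while $\theta\in\mathcal B$ and $\|v-v(0)\|\le1+K\|\delta(0)\|/\mu$. By (3), there is $C$ independent of $\gamma$ such that
$$\|\dot\theta\|\le C\gamma\|\delta\|,\qquad\|\dot\delta+Z^\top Z\delta\|\le C\gamma\|\delta\|.$$
If $C\gamma\le\mu$, then $\|\delta(t)\|\le e^{-\mu t}\|\delta(0)\|$. So $v$ travels a distance of at most $K\|\delta(0)\|/\mu$, and $\theta$ at most $C\gamma\|\delta(0)\|/\mu$. For small $\gamma$, neither constraint is ever reached. The flow therefore converges exponentially to a point with $\delta=0$ and $\|W\|<1$. ∎

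## E Extended related works

**Implicit models with a finite budget.** The closest work is Ramzi et al. (2023), whose theory covers solvers with coefficients fixed in advance. Ott et al. (2021) showed empirically that neural ODEs can become tied to their training solver. Liu et al. (2025) study how the expressivity of iterated nonlinear maps grows with the number of iterations, and Giannou et al. (2023) program looped transformers. Pencil-DEQ (2026) leaves open how the equilibrium equation shapes Anderson trajectories under a finite budget. Foerster (2017) obtained nonlinear behaviour from linear networks through floating-point underflow, whereas our results hold in exact arithmetic.

**Krylov methods.** It is well known that adaptive linear solvers depend nonlinearly on the right-hand side. Embree (2003) and De Sterck and He (2022) document the effect on the convergence of restarted GMRES and windowed Anderson acceleration. Prescribing a solver's behaviour through the geometry of its Krylov sequence goes back to Greenbaum et al. (1996), who prescribe residual norms for one right-hand side. In Appendix C.1, the description of the affine hull is the equivalence with GMRES due to Walker and Ni (2011). The formula for the next-to-last residual is also known; see Liesen and Tichý (2004).

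**Algorithms as computers.** PSPACE-hardness results are known for the simplex method (Fearnley and Savani, 2015) and for online gradient descent on nonquadratic losses (Chatziafratis et al., 2019). In Theorem 5 the underlying problem is a linear system with condition number at most 3. The cancellation in Lemma A.1 resembles the commutator construction of Ben-Or and Cleve (1992). The shattering argument in Appendix A.4 adapts the bit extraction technique of Bartlett et al. (1998).
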